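# A short proof of the data-tracking theorem for Bayesian consistency

Claude

*Autonomous unpublished manuscript*

## Summary

Suppose that data are sampled independently from a density $f_0$ in the Kullback–Leibler support of the prior. The data-tracking theorem of Walker, Lijoi & Prünster says that the posterior eventually discards densities far from $f_0$ in the Hellinger sense, unless their likelihood ratio is exponentially large. We derive it from one pathwise inequality. The complete proof uses only Fubini's theorem, Jensen's inequality and the strong law of large numbers, and gives an exponential rate for all thresholds at once. An example shows that the theorem's constant is best possible and that it requires distance to be measured as one minus the Hellinger affinity. We also obtain a short proof of the same authors' theorem on disagreement between two Bayesians, and a corrected form of their sufficient condition for consistency.

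*Some key words:* Bayesian consistency; Data tracking; Hellinger affinity; Kullback–Leibler support; Marginal likelihood.

## 1. Introduction

Schwartz (1965) proved that a posterior distribution is weakly consistent at every density in the Kullback–Leibler support of the prior. Barron et al. (1999) showed that Hellinger consistency can nevertheless fail. They, and also Ghosal et al. (1999), restored it by means of entropy conditions, while Walker (2004) used a summability condition on the prior.

Walker et al. (2005) located the source of the failure. Their Theorem 2, the data-tracking theorem, which we take as their main result, shows that distant densities can retain posterior mass only by fitting the sample exponentially better than the true density does. The proof bounds a tail probability for the numerator of the posterior at an intermediate exponential level. It then applies the Borel–Cantelli lemma, quotes a lower bound for the denominator, and adjusts the resulting exponents against one another. The most recent proof that we have examined, within Theorem 1 of Bariletto & Walker (2025), follows the same route. Bariletto & Walker (2026) apply the control of data tracking to Gaussian mixtures.

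Here we divide each square-root likelihood ratio by its own mean before integrating over the prior. The resulting random variable has mean at most one and involves neither threshold of the theorem, which then follows by a deterministic substitution. No tail probability is estimated and no exponents have to be matched. The bound for the denominator is proved in a few lines rather than quoted.

The original argument is already short and rests on the same two underlying facts, so the gain is one of economy and not a new principle. Square-root likelihood ratios were used for consistency by Walker & Hjort (2001). Normalising by the mean is the device behind the information inequalities of Zhang (2006). The almost sure bound for the denominator is Lemma 4 of Barron et al. (1999), and we obtain it through the Jensen step familiar from Ghosal et al. (2000, Lemma 8.1).

We treat all three theorems of Walker et al. (2005) and keep their numbering. Theorem 1 is proved as stated there. Theorems 2 and 3 are false if their printed statements are taken literally. We state them in the form that the original proofs use, and § 3·3 shows that correction is necessary.

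## 2. Notation and basic facts

Let $\Pi$ be a prior on a space $\mathbb F$ of densities with respect to a $\sigma$-finite measure $\lambda$, with $(x,f)\mapsto f(x)$ jointly measurable. The observations $X_1,X_2,\ldots$ are independent with density $f_0$. Expectations $E_0$ and almost sure statements refer to their joint law. Put

$$
R_n(f)=\prod_{i=1}^n\frac{f(X_i)}{f_0(X_i)},\qquad I_n=\int R_n\,d\Pi ,
$$

so that the posterior is $\Pi_n(df)=R_n(f)\Pi(df)/I_n$. Define

$$
\rho(f)=\int (ff_0)^{1/2}d\lambda,\qquad h(f)=1-\rho(f)=\tfrac12 d_H^2(f,f_0),
$$

where $\rho$ is the affinity and $d_H^2(f,g)=\int(f^{1/2}-g^{1/2})^2d\lambda$. The prior is Hellinger-consistent at $f_0$ if $\Pi_n\{h\ge\varepsilon\}\to0$ almost surely for each $\varepsilon>0$.

Write $d_K(f_0,f)=\int f_0\log(f_0/f)\,d\lambda$ and $K_\eta=\{f:d_K(f_0,f)<\eta\}$. The support condition $f_0\in S_K(\Pi)$ means that $\Pi(K_\eta)>0$ for every $\eta>0$. For probability measures on $\mathbb F$, let $D_K(\mu,\nu)=\int\log(d\mu/d\nu)\,d\mu$ if $\mu\ll\nu$, and $D_K(\mu,\nu)=\infty$ otherwise.

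By independence,

$$
E_0R_n(f)\le1,\qquad E_0R_n^{1/2}(f)=\rho(f)^n. \tag{1}
$$

In particular $I_n<\infty$ almost surely. Since $\log^+t\le t$, the positive part of $\log R_n(f)$ has mean at most one. Fubini's theorem therefore gives, for any nonrandom probability measure $\mu$ on $\mathbb F$,

$$
E_0\int\log R_n\,d\mu=-n\int d_K(f_0,f)\,\mu(df)\in[-\infty,0]. \tag{2}
$$

**Lemma 1.** *Let $f_0\in S_K(\Pi)$. For each $\eta>0$ there are independent, identically distributed, integrable variables $Y_i$ with $E_0Y_i>-\eta$ such that, almost surely, for all $n$,*

$$
\log I_n\ge\log\Pi(K_\eta)+Y_1+\cdots+Y_n. \tag{3}
$$

*Consequently $\liminf_n n^{-1}\log I_n\ge0$ almost surely.*

*Proof.* Let $\nu$ be $\Pi$ conditioned on $K_\eta$, and set $Y_i=\int\log\{f(X_i)/f_0(X_i)\}\,\nu(df)$. By (2), $-\eta<E_0Y_i\le0$. Jensen's inequality gives

$$
I_n\ge\Pi(K_\eta)\int R_n\,d\nu\ge\Pi(K_\eta)\exp(Y_1+\cdots+Y_n).
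$$

Apply the strong law, and let $\eta$ decrease to zero along a sequence. □

## 3. Inconsistency and data tracking

### 3·1. *Disagreement between two Bayesians*

Let $\Pi_n^{(1)}$ and $\Pi_n^{(2)}$ be the posteriors obtained from the same prior and two independent samples from $f_0$. Let $E_0^{(1)}$ denote expectation over the first sample, with the second held fixed.

**Theorem 1.** *If $f_0\in S_K(\Pi)$ and $\Pi$ is not Hellinger-consistent at $f_0$, then there is a constant $\delta>0$ such that, almost surely,*

$$
E_0^{(1)}\{D_K(\Pi_n^{(2)},\Pi_n^{(1)})\}>n\delta\quad\text{for infinitely many } n.
$$

The original proof takes the limit $E_0(n^{-1}\log I_n)\to0$ from an unpublished report by A. R. Barron. Only a lower bound is needed, and it is the expectation of (3). The proofs of all three theorems are in the Appendix.

### 3·2. *The data-tracking theorem*

**Theorem 2.** *Let $f_0\in S_K(\Pi)$. Almost surely, for all $\varepsilon\in(0,1)$ and $\gamma>0$ simultaneously,*

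$$
\limsup_n\frac1n\log\Pi_n\{f:h(f)\ge\varepsilon,\ R_n(f)\le e^{n\gamma}\}\le\frac\gamma2+\log(1-\varepsilon).
$$

*In particular, this posterior probability tends to zero whenever $\gamma<-2\log(1-\varepsilon)$.*

The last sentence is the data-tracking theorem, with its original constant. Walker et al. (2005) write the set of distant densities as $\{d_H>\varepsilon\}$, but their proof bounds the affinity on this set by $1-\varepsilon$, which amounts to using $\{h>\varepsilon\}$. For the set $\{d_H>\varepsilon\}$, Theorem 2 gives the range $\gamma<-2\log(1-\varepsilon^2/2)$. Neither range can be extended, as § 3·3 shows.

Consistency thus follows whenever the tracking densities also lose their posterior mass. For an increasing sequence $(c_k)$, let $C_{n,k}=\{f:e^{nc_k}\le R_n(f)<e^{nc_{k+1}}\}$.

**Theorem 3.** *Let $f_0\in S_K(\Pi)$. Suppose that for every $\gamma>0$ there are constants $c^*,\eta>0$, a summable positive sequence $(\xi_k)$, and an increasing sequence $c_k\to\infty$ with $0<c_1\le\gamma$ and $c_{k+1}-c_k\le c^*$, such that, almost surely, for all large $n$,*

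$$
\Pi(C_{n,k})\le\xi_k\exp\{-n(c_k+c^*+\eta)\}\quad\text{for all } k.
$$

*Then $\Pi$ is Hellinger-consistent at $f_0$.*

The printed hypothesis asks for just one sequence $(c_k)$ and lets the threshold for $n$ depend on $k$. The printed proof, however, takes $c_1$ small, covers all tracking densities by the sets $C_{n,k}$, and sums over all $k$ at a single $n$. Our statement makes these requirements explicit. We make no claim about thresholds that depend on $k$.

### 3·3. *Sharpness*

The following variant of the counterexample of Barron et al. (1999) plays no part in the proofs of the theorems.

*Example* 1. Let $f_0$ be uniform on $[0,1)$ and fix $p\in(0,1)$. We construct a prior $\Pi=(G+Q)/2$ with $f_0\in S_K(\Pi)$ for which, almost surely,

$$
\Pi_n\{f:h(f)=1-p^{1/2},\ R_n(f)\le p^{-n}\}\to1. \tag{4}
$$

Let $G$ give mass $2^{-k}$ to $g_k(x)=(1+1/k)x^{1/k}$, for $k\ge1$. Then $d_K(f_0,g_k)=1/k-\log(1+1/k)\to0$, so the support condition holds. Also $\rho(g_k)^2=1-(2k+1)^{-2}$. Subadditivity of the square root and (1) give, for a finite constant $C$,

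$$
E_0\sum_n n^4\Big(\int R_n\,dG\Big)^{1/2}\le\sum_k2^{-k/2}\sum_n n^4e^{-n/\{2(2k+1)^2\}}\le C\sum_k2^{-k/2}(2k+1)^{10}<\infty .
$$

Hence $\int R_n\,dG=o(n^{-8})$ almost surely.

To define $Q$, split $[0,1)$ into $m$ equal cells and regard each cell as a circle. In each, independently, place a uniformly positioned arc covering a fraction $p$ of the cell. Let $Q_m$ be the law of the density that equals $1/p$ on these arcs and zero elsewhere, and put $Q=\sum_{m\ge1}Q_m/\{m(m+1)\}$. Every such density has affinity $p^{1/2}$ and satisfies $R_n\le p^{-n}$.

If $X_1,\ldots,X_n$ lie in different cells, then $\int R_n\,dQ_m=1$. For $m=n^4$ the probability that two of them share a cell is at most $n^{-2}$. By the Borel–Cantelli lemma, almost surely $\int R_n\,dQ\ge n^{-8}/2$ for all large $n$. This proves (4).

Now let $\gamma>-2\log(1-\varepsilon)$ and choose $e^{-\gamma}<p<(1-\varepsilon)^2$. By (4), the set $\{h>\varepsilon,\ R_n<e^{n\gamma}\}$ has posterior probability tending to one. The constant in Theorem 2 is therefore best possible.

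The choice $p=1/2$ refutes the two literal readings. First, the densities in (4) then have $d_H=(2-2^{1/2})^{1/2}>1/2$ and $R_n<e^n$, although $1<-2\log(1-1/2)$. Thus $h$ cannot be replaced by $d_H$ in Theorem 2. Secondly, all densities used by this prior are bounded by $2$, so with $c_k=k$ every $C_{n,k}$ has prior mass zero, and yet the prior is inconsistent. Thus one unrestricted sequence $(c_k)$ does not suffice in Theorem 3.

## 4. Connecting the arguments

The proof of Theorem 2 has a simple interpretation. When $\rho(f)>0$, the normalised geometric mean $\tilde f=(ff_0)^{1/2}/\rho(f)$ is a density, and $R_n(\tilde f)=R_n^{1/2}(f)/\rho(f)^n$. Moving $f$ to $\tilde f$ divides its likelihood by $\rho(f)^nR_n^{1/2}(f)$. For a distant density that does not track the data, this is an exponential improvement.

If such densities retained posterior mass, moving the whole prior in this way would improve the marginal likelihood exponentially. That is impossible: the new marginal likelihood ratio has mean at most one, and the old one does not decay exponentially.

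The same argument allows the threshold to vary with the density. If $f_0\in S_K(\Pi)$, then taking $t=e^{-n\eta/2}$ in (A2) below shows that, for each $\eta>0$, almost surely,

$$
\Pi_n\{f:\rho(f)>0,\ n^{-1}\log R_n(f)>-2\log\rho(f)-\eta\}\to1 .
$$

## Appendix

### *Proofs*

*Proof of Theorem* 1. For any nonrandom probability measure $\mu$ on $\mathbb F$, almost surely,

$$
D_K(\mu,\Pi_n)\ge\log I_n-\int\log R_n\,d\mu .
$$

This is trivial unless $\mu\ll\Pi_n$. In that case, as in Walker et al. (2005), integrate the identity

$$
\log(d\mu/d\Pi_n)=\log(d\mu/d\Pi)+\log I_n-\log R_n
$$

with respect to $\mu$. The three terms on the right have integrable negative parts, and $D_K(\mu,\Pi)\ge0$ may be dropped.

Take expectations, using (2) and (3). The inequality $-\log t\ge2(1-t^{1/2})$ gives $d_K(f_0,f)\ge2h(f)$. Hence, for all $\varepsilon,\eta>0$,

$$
n^{-1}E_0\{D_K(\mu,\Pi_n)\}\ge2\varepsilon\,\mu\{h\ge\varepsilon\}-\eta+n^{-1}\log\Pi(K_\eta). \tag{A1}
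$$

By inconsistency, there is an $\varepsilon>0$ for which $L=\limsup_n\Pi_n\{h\ge\varepsilon\}$ is positive with positive probability. The zero-one law of Hewitt & Savage (1955) states that a measurable function of an independent, identically distributed sequence is almost surely constant if it is invariant under finite permutations. As observed by Bariletto & Walker (2025, Remark 1), it applies here because $\Pi_n$ is symmetric in $X_1,\ldots,X_n$. Thus $L=a$ almost surely, for a constant $a>0$.

Hold the second sample fixed and apply (A1) to the first, with $\mu=\Pi_n^{(2)}$ and $\eta=\varepsilon a/2$. The upper limit of the left-hand side is almost surely at least $3\varepsilon a/2$, so $\delta=\varepsilon a$ has the required property. □

*Proof of Theorem* 2. Densities with $\rho(f)=0$ may be ignored, because $E_0\int_{\{\rho=0\}}R_n\,d\Pi=0$. Put

$$
Z_n=\int_{\{\rho>0\}}\frac{R_n^{1/2}}{\rho^n}\,d\Pi .
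$$

By (1), $E_0Z_n\le1$. Hence $\sum_n Z_n/n^2$ has finite mean, and almost surely $Z_n\le n^2$ for all large $n$. Together with Lemma 1, this gives $\limsup_n n^{-1}\log(Z_n/I_n)\le0$ almost surely.

Wherever $\rho^nR_n^{1/2}\le t$, we have $R_n\le tR_n^{1/2}/\rho^n$. Integrating, we obtain, almost surely for all $n$ and all $t>0$,

$$
\Pi_n\{\rho^nR_n^{1/2}\le t\}\le t\,Z_n/I_n. \tag{A2}
$$

If $h(f)\ge\varepsilon$ and $R_n(f)\le e^{n\gamma}$, then $f$ belongs to this set with $t=\{(1-\varepsilon)e^{\gamma/2}\}^n$. The stated bound follows, and the exceptional null set depends on neither $\varepsilon$ nor $\gamma$. □

*Proof of Theorem* 3. Fix $\varepsilon\in(0,1)$ and $0<\gamma<-2\log(1-\varepsilon)$. The sets $C_{n,k}$ associated with $\gamma$ cover $\{R_n>e^{n\gamma}\}$. Hence, almost surely, for all large $n$,

$$
\Pi_n\{R_n>e^{n\gamma}\}\le I_n^{-1}\sum_k e^{n(c_k+c^*)}\Pi(C_{n,k})\le I_n^{-1}e^{-n\eta}\sum_k\xi_k .
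$$

This tends to zero by Lemma 1. Theorem 2 disposes of the rest of $\{h\ge\varepsilon\}$. □

## References

Bariletto, N. & Walker, S. G. (2025). On a necessary condition for posterior inconsistency. arXiv:2510.18126.

Bariletto, N. & Walker, S. G. (2026). Posterior consistency of infinite Gaussian mixtures with Kullback–Leibler support. arXiv:2612.37389.

Barron, A., Schervish, M. J. & Wasserman, L. (1999). The consistency of posterior distributions in nonparametric problems. *Ann. Statist.* **27**, 536–61.

Ghosal, S., Ghosh, J. K. & Ramamoorthi, R. V. (1999). Posterior consistency of Dirichlet mixtures in density estimation. *Ann. Statist.* **27**, 143–58.

Ghosal, S., Ghosh, J. K. & van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* **28**, 500–31.

Hewitt, E. & Savage, L. J. (1955). Symmetric measures on Cartesian products. *Trans. Am. Math. Soc.* **80**, 470–501.

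Schwartz, L. (1965). On Bayes procedures. *Z. Wahr. verw. Geb.* **4**, 10–26.

Walker, S. G. (2004). New approaches to Bayesian consistency. *Ann. Statist.* **32**, 2028–43.

Walker, S. G. & Hjort, N. L. (2001). On Bayesian consistency. *J. R. Statist. Soc.* B **63**, 811–21.

Walker, S. G., Lijoi, A. & Prünster, I. (2005). Data tracking and the understanding of Bayesian consistency. *Biometrika* **92**, 765–78.

Zhang, T. (2006). From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Ann. Statist.* **34**, 2180–210.
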